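# A RANDOMIZED PENALTY METHOD FOR BLOCK-ANGULAR PROGRAMS: Õ(√d) SWEEPS PER DIGIT FOR d COUPLING COLUMNS

Claude

*Autonomous unpublished manuscript*

## PREFACE

A decomposition method keeps most of a large program in external storage and reads it one block at a time. A basic measure of such a method is the number of times it has to go through the whole store.

For programs with $d$ coupling columns, cutting-plane methods need about $d$ such sweeps per digit of accuracy. This paper shows that about $\sqrt d$ sweeps are enough, whatever the size of the blocks, if a random sample of polynomially many blocks can be held in core. It also shows that the exponent $1/2$ cannot be lowered by methods which treat the blocks as black boxes.

## ABSTRACT

We minimize a sum of $N$ finite convex functions (blocks) over a box in $\mathbb R^d$. This includes bounded block-angular linear programs with $d$ coupling columns. A randomized method is given which reduces the error from $\Delta_0$ to $\varepsilon$ in $O(\sqrt d\,\log^8(Nd)\log(\Delta_0/\varepsilon))$ sweeps. It holds in core a number of blocks polynomial in $d$, $\log N$ and $\log(\Delta_0/\varepsilon)$. Real arithmetic and exact solution of single-block subproblems are assumed. The method gives each block its own quadratic penalty coefficient and follows a trajectory of probability distributions.

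Conversely, suppose that $N$ is a sufficiently large power of $d$. Every randomized method with such a core and polynomially many black-box calls to the blocks needs $\Omega(\sqrt{d/\log d})$ sweeps for a certain inverse-polynomial accuracy.

## 1. INTRODUCTION

Chebotarev [1] proposed to solve structured linear programs by following the minimizers of a quadratic penalty function. In the block-angular case, a step of his method reads the blocks successively from a disk, and few of them need be in core at once. He gave no bound on the number of steps. We study how many sweeps through the blocks a method of this general kind needs.

Two families of bounds are known. In Benders decomposition [2], one sweep yields one cut in the space of the $d$ coupling variables. With a good cutting-plane rule [3] this gives $\tilde O(d)$ sweeps per digit, where the tilde hides logarithmic factors. Constraint sampling [4, 5] also needs a number of sweeps at least linear in $d$. Interior methods [6, 7] need $\tilde O(\sqrt n)$ sweeps per digit, but $n$ is the size of the entire program.

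Lee and Sidford [8] replaced $n$ by the rank of the constraint matrix. This leads to $\tilde O(\sqrt d)$ sweeps when the blocks are single linear inequalities [9]. A corresponding barrier for linear matrix inequalities has recently been found [10]. In a block-angular program, however, the blocks have variables and rows of their own, and these count in the rank. To our knowledge, $\tilde O(\min\{d,\sqrt n\})$ has remained the best bound for arbitrary blocks.

The main result of this paper (Theorem 1) is a randomized bound of $\tilde O(\sqrt d)$ sweeps per digit for arbitrary finite convex blocks on a box. The core holds $\mathrm{poly}(d,\log N,\log(\Delta_0/\varepsilon))$ blocks. Theorem 2 gives a lower bound for black-box methods with a small core. It matches up to logarithmic factors at inverse-polynomial accuracy, and its hard instances are linear programs. Both theorems concern sweeps. The arithmetic work of our method is polynomial, but of high degree.

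Several ingredients are borrowed:

- Penalizing the distance between local copies of the coupling variables is familiar from progressive hedging [11].
- Reweighting of constraints comes from [4, 8], and our multiplicative updates resemble those of [12].
- Kalai and Vempala [13] showed that $\tilde O(\sqrt d)$ temperatures suffice in simulated annealing. There each temperature requires a long random walk, and every move of the walk would cost a sweep.
- The lower bound adapts the constructions of Nemirovski [14] and Bubeck et al. [15].

The new point is a way to keep the penalty coefficients so balanced that a small sample of blocks always represents the whole penalty function. It rests on a property of the quadratic penalty: its free energy is concave in the coefficients and convex in their reciprocals.

## 2. THE PROBLEM AND THE PENALTY FUNCTION

Let $X\subset\mathbb R^d$ be a box with nonempty interior, and let $f_1,\dots,f_N$, $N\ge2$, be finite convex functions on $\mathbb R^d$. The problem is

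$$f^*=\min_{x\in X} f(x),\qquad f=\sum_{i=1}^N f_i . \tag{1}$$

A number $\Delta_0\ge\max_X f-f^*$ is given. We fix a minimizer $x^*$. The Euclidean norm is denoted by $|\cdot|$.

A *call* to block $i$ is one of two operations:

- It returns the value and a subgradient of $f_i$ at a chosen point. Repeated calls give the same answer.
- It returns the minimizer of $f_i+q$ for a chosen strictly convex quadratic $q$.

A *sweep* visits the blocks in their order of storage. The visited block may be called any number of times. It may also be copied to core, where it can be called at any later time. Nothing is written to the store.

In Sections 2–6 the indicator function of $X$ is appended as one more block, and $N$ includes it.

Put $D=4000d$. An ellipsoid $E=\{x^0+Sz:|z|\le1\}$ is called *$\Delta$-admissible* if $E\subset X$, $f\le f^*+\Delta$ on $E$, and $|S^{-1}(x^*-x^0)|\le D$. The ellipsoid inscribed in $X$ is $\Delta_0$-admissible. The method consists of *stages*, each of which turns a $\Delta$-admissible ellipsoid into a $\Delta/2$-admissible one.

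Consider one stage, and choose coordinates in which $E$ is the unit ball. Let $g_i$ be a subgradient of $f_i$ at $0$, and put

$$\varphi_i(x)=\frac{8d}{\Delta}\big(f_i(x)-f_i(0)-g_i^Tx\big),\qquad g=\frac{8d}{\Delta}\sum_i g_i,\qquad F(x)=g^Tx+\sum_i\varphi_i(x).$$

One sweep computes $g$. We have

$$\varphi_i\ge0=\varphi_i(0),\qquad F\le8d\ \text{ on the unit ball},\qquad F^*:=\min F\ge-8d . \tag{2}$$

In particular, $|g|\le8d$.

For positive coefficients $p=(p_0,\dots,p_N)$ define

$$M_i(x)=\min_y\{\varphi_i(y)+p_i|x-y|^2\}\quad(i\ge1),\qquad M_0(x)=p_0|x|^2 .$$

Let $y_i(x)$ be the minimizer, with $y_0(x)=0$, and let $v_i(x)=|x-y_i(x)|^2$. Taking $y=0$ shows that $0\le p_iv_i\le M_i\le p_i|x|^2$. The penalty function is

$$V_p(x)=g^Tx+\sum_{i=0}^N M_i(x). \tag{3}$$

It is convex, and $V_p\le F+p_0|x|^2$.

Let $\Omega$ be the ball of radius $D$ about the origin. Let $\nu_p$ be the probability distribution with density $e^{A(p)-V_p}$ relative to the uniform distribution on $\Omega$. This defines the free energy $A(p)$. Expectations $\mathbb E$ refer to $\nu_p$. Put

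$$u_i=\mathbb E\,v_i,\qquad w_i=p_iu_i .$$

**Lemma 1.** *The function $A$ is concave. If $p_i'=p_i(1+\theta_i)$ with all $\theta_i>-1$, then*

$$\sum_{i=0}^N\frac{w_i\theta_i}{1+\theta_i}\ \le\ A(p')-A(p)\ \le\ \sum_{i=0}^N w_i\theta_i . \tag{4}$$

*Proof:* The function $M_i$ is concave in $p_i$, with derivative $v_i$. By Hölder's inequality $A$ is concave, and $\partial A/\partial p_i=u_i$. This gives the right inequality.

Put $s_i=1/p_i$. Since $|x-y|^2/s$ is jointly convex in $(x,y,s)$, the function (3) is jointly convex in $x$ and $s_0,\dots,s_N$. By Prékopa's theorem [16], marginals of log-concave functions are log-concave. Hence $A$ is convex in $s$. The tangent inequality, with $\partial A/\partial s_i=-p_i^2u_i$, is the left inequality. ‖

The same two properties of $M_i$ show that $v_i(x)$ is nonincreasing in $p_i$, while $p_i^2v_i(x)$ is nondecreasing.

The next lemma says that a short step cannot suddenly increase the violation of any block, however small its coefficient is.

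**Lemma 2.** *Let $k\ge2$ and $Q>0$. Suppose that $\theta_i\ge-1/(2k)$ for all $i$, and that $\sum_{i=0}^N w_i\theta_i^2\le1/k^2$. Then for every $i$,*

$$u_i(p')\le e^{2/k}\big(e^{2Q/k}u_i(p)+D^2e^{2-Q}\big). \tag{5}$$

*Proof:* Put $p_i''=p_i(1+k\theta_i)$ and $\rho=d\nu_{p'}/d\nu_p$. Concavity in $p$ gives $k(V_{p'}-V_p)\ge V_{p''}-V_p$. Using both sides of (4), we obtain

$$\ln\mathbb E\rho^k\le k\big(A(p')-A(p)\big)-\big(A(p'')-A(p)\big)\le\sum_i\frac{w_ik^2\theta_i^2}{1+k\theta_i}\le2 .$$

Therefore the set where $\rho>e^{2Q/k}$ has $\nu_{p'}$-measure at most $e^{-2Q(k-1)/k}\,\mathbb E\rho^k\le e^{2-Q}$.

Since $v_i\le D^2$, the $\nu_{p'}$-mean of the old function $v_i$ is at most the bracket in (5). Replacing $p_i$ by $p_i'$ multiplies $v_i$ by at most $(1-1/(2k))^{-2}\le e^{2/k}$. ‖

Nearly equal copies of the coupling variables can be reconciled. Put $\delta=1/(32d^2)$.

**Lemma 3.** *Let $|x-y_i|^2\le\delta^2/d$ for $i=1,\dots,N$, and let $c=g^Tx+\sum_i\varphi_i(y_i)$. Then $c\ge-16d$ and $F((1-\delta)x)\le c+1$.*

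*Proof:* Write $(1-\delta)x=(1-\delta)y_i+\delta z_i$. Then $|z_i|\le1/\sqrt d$, so $z_i$ lies in the convex hull of the unit vectors $\pm e_j$. By (2),

$$\sum_i\varphi_i(z_i)\le\sum_{i,j}\big(\varphi_i(e_j)+\varphi_i(-e_j)\big)=\sum_j\big(F(e_j)+F(-e_j)\big)\le16d^2 .$$

Convexity now gives $-8d\le F((1-\delta)x)\le(1-\delta)c+1/2$. Hence $c\ge-16d$, and then $-\delta c\le1/2$. ‖

## 3. THE OUTLINE OF A STAGE

At the start $p_0$ is large, so that $\nu_p$ is concentrated near the origin. We decrease $p_0$ slowly and adjust the other coefficients so that all the $u_i$ remain small.

Let $Q=C\ln(Nd)$, where $C$ is an absolute constant, and put

$$k=800Q^3,\qquad \eta=\frac1{10Q},\qquad W=30dQ,\qquad \tau=\frac{\delta^2}{2dQ},\qquad \pi=\frac1{Nk^2},$$

$$\gamma=\frac1{16k^2\sqrt W},\qquad \kappa=\frac{W+8dD}{\tau},\qquad T=\Big\lceil\frac{\ln(\kappa D^2)}\gamma\Big\rceil,\qquad \xi=\frac1{96k^3WT}.$$

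Apart from $\pi$, these numbers and their reciprocals are bounded by fixed polynomials in $d$ and $Q$. We may therefore take $C$ so large that

$$e^{Q-2}\ge\max\{\kappa,\ kD^2/\tau,\ 3WT/(\tau\pi)\}. \tag{6}$$

Then $T=O(\sqrt d\,Q^{15/2})$. Write $\lambda_i=\ln(p_i/\pi)$ for $i\ge1$.

A stage runs as follows.

1) Set $p_0=\kappa$ and $p_1=\dots=p_N=\pi$.

2) Use one sweep to obtain nonnegative estimates $\hat u_i$ with

$$|\hat u_i-u_i|\le\xi\tau,\qquad i=1,\dots,N. \tag{7}$$

3) Put $\hat r_i=\hat u_i/\tau-\lambda_i$. Multiply each $p_i$ by $1+\theta_i$, where

$$\theta_0=-\gamma,\qquad \theta_i=\max\{\eta\hat r_i,\ -1/(2k)\}\quad(i\ge1). \tag{8}$$

4) If fewer than $T$ steps have been made, return to 2). Otherwise $p_0\le1/D^2$. Estimate the mean and covariance of $\nu_p$, and construct the next ellipsoid from them.

In (8), a coefficient may rise much faster than it may fall. This lets the coefficient of a violated block keep up with the growth allowed by Lemma 2.

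## 4. FOLLOWING THE TRAJECTORY

In this section sums run over $i\ge1$ unless indicated otherwise. Put

$$P=\sum_ip_i,\qquad r_i=u_i/\tau-\lambda_i,\qquad \Psi(p)=A(p)-\tau\sum_ip_i(\lambda_i-1).$$

The function $\Psi$ is concave. Let $\Psi^*(p_0)$ be its supremum over $p_1,\dots,p_N$. This supremum is finite, because $V_p\le F+p_0|x|^2$, and it is concave in $p_0$. The distance from the trajectory is measured by

$$G=\Psi^*(p_0)-\Psi(p)\ge0 .$$

**Lemma 4.** *Suppose that (7) holds at every step. Then after $t=0,1,\dots,T$ steps:*

- *(a) $\lambda_i\ge0$ for all $i\ge1$, and $\tau P\le1+2Wt$;*
- *(b) $r_i\le1$ for all $i\ge1$;*
- *(c) $G\le1/k^2$.*

*Moreover,*

$$u_i\le Q\tau\quad(i\ge1),\qquad \sum_{i=0}^Nw_i\le W. \tag{9}$$

*Proof:* We first derive some consequences of (a) and (b), and then use induction on $t$.

*Consequences of (a) and (b).* By (a) and (6), $\lambda_i\le Q-1$. Together with (b), this gives $u_i\le Q\tau$.

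On the ball of radius $e^{-Q}$ we have $V_p\le8d+1$. This ball has uniform measure at least $e^{-2dQ}$ in $\Omega$. Also, $A-\mathbb EV_p$ is a relative entropy, and hence is nonnegative. Thus, whenever $p_0\le\kappa$,

$$\mathbb EV_p\le A(p)\le8d+1+2dQ. \tag{10}$$

Jensen's inequality and Lemma 3, applied to the points $\mathbb Ex$ and $\mathbb Ey_i$, give

$$\mathbb EV_p\ge\sum_{i=0}^Nw_i-16d .$$

This proves (9).

Next, bound $A$ from above by its tangent plane at $p$, and maximize over each of $p_1,\dots,p_N$ separately. The maximum is attained at $p_ie^{r_i}$. With $\chi(r)=\min\{r^2,|r|\}$, condition (b) gives

$$G\le\tau\sum_ip_i(e^{r_i}-1-r_i)\le\tau\sum_ip_i\,\chi(r_i). \tag{11}$$

*The start.* Here $\lambda_i=0$ and $\tau P=\tau/k^2$, so (a) holds. We have $\mathbb EV_p\ge\kappa\,\mathbb E|x|^2-8dD$. Hence (10) gives $u_i\le\mathbb E|x|^2\le\tau$, so that $0\le r_i\le1$. Now (c) follows from (11).

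Assume (a)–(c) after $t<T$ steps, and mark the next values by primes. By (a),

$$\xi\tau P\le\frac1{32k^3}. \tag{12}$$

Also $|\hat r_i-r_i|\le\xi$, $|\theta_i|\le1$ and $\theta_i^2\le\eta\theta_i\hat r_i$ for $i\ge1$.

*Condition (a).* We have $\theta_i\ge-\eta\lambda_i$, and $\ln(1+\theta)\ge2\theta$ on $[-1/2,0]$. Hence $\lambda_i'\ge(1-2\eta)\lambda_i\ge0$. Further, $\theta_i\le\hat u_i/\tau$, so

$$\tau P'\le\tau P+W+\xi\tau P\le\tau P+2W .$$

*Condition (c).* Put $H=\frac\tau2\sum_ip_i\theta_i\hat r_i$. By (8), $\theta_i\hat r_i\ge\chi(\hat r_i)/(2k)$. Since $\chi$ is 2-Lipschitz, (11) gives

$$H\ge\frac G{4k}-\xi\tau P. \tag{13}$$

The term $p_i(\lambda_i-1)$ increases by at most $p_i(\theta_i\lambda_i+\theta_i^2)$. Also $\theta/(1+\theta)\ge\theta-2\theta^2$ for $\theta\ge-1/2$. Hence (4), (9) and $(2Q+1)\eta\le1/2$ yield

$$\begin{aligned}\Psi(p')-\Psi(p)&\ge\tau\sum_ip_i\big(\theta_ir_i-(2Q+1)\theta_i^2\big)-\gamma w_0-2\gamma^2W\\&\ge H-\xi\tau P-\gamma w_0-2\gamma^2W.\end{aligned} \tag{14}$$

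To estimate the change of $\Psi^*$, put $\sigma=8k\gamma$. By (4),

$$\Psi^*((1+\sigma)p_0)\ge\Psi(p)+\sigma w_0-\sigma^2W .$$

Concavity of $\Psi^*$ then gives

$$\Psi^*(p_0')-\Psi^*(p_0)\le\frac\gamma\sigma\big(\Psi^*(p_0)-\Psi^*((1+\sigma)p_0)\big)\le\frac G{8k}-\gamma w_0+8k\gamma^2W .$$

When (14) is subtracted, the terms $\gamma w_0$ cancel:

$$G'\le\Big(1+\frac1{8k}\Big)G-H+\xi\tau P+10k\gamma^2W. \tag{15}$$

By (12), (13) and the choice of $\gamma$,

$$G'\le\Big(1-\frac1{8k}\Big)G+\frac1{16k^3}+\frac{10}{256k^3}\le\frac1{k^2}.$$

*Condition (b).* Since $G'\ge0$, inequality (15) also shows that $H\le2/k^2$. Consequently,

$$\sum_{i=0}^Nw_i\theta_i^2\le\gamma^2W+2Q\eta H\le\frac1{k^2},$$

and Lemma 2 applies. With (6) and (9) it gives

$$\frac{u_i'-u_i}\tau\le Q\big(e^{4Q/k}-1\big)+\frac2k\le\frac{10Q^2}k=\frac1{80Q}.$$

Thus $r_i'\le r_i+1/(80Q)-\ln(1+\theta_i)$.

If $r_i\ge1/2$, then $\theta_i\ge1/(40Q)$, so $r_i'\le r_i\le1$. If $r_i<1/2$, then $r_i'\le1/2+1/(80Q)+1/k\le1$. ‖

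## 5. OBTAINING THE ESTIMATES IN ONE SWEEP

Lemma 4 bounds the sum $P$ of all the block coefficients by a polynomial in $d$ and $\log N$. This makes it possible to sample the blocks.

We use three standard facts about log-concave distributions [17].

- Let $U$ be convex on a ball. A density proportional to $e^{-U}$ can be sampled to total variation error $\beta$. The number of operations and evaluations of $U$ is polynomial in $d$, $1/\beta$ and $\max U-\min U$.
- A log-concave random variable with mean 0 and variance 1 has density at most 1.
- The fourth moment of such a variable is bounded by an absolute constant.

Let $\bar x$ and $\Sigma$ be the mean and covariance of $\nu_p$, and write $|z|_\Sigma=|\Sigma^{-1/2}z|$.

**Lemma 5.** *Let $P\le3WT/\tau$, $p_0\le\kappa$ and $0<\beta<1$. Suppose that $p_i$ is available when block $i$ is visited. Then one sweep, followed by work in core, produces a list of points such that, with probability at least $1-\beta$:*

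- *the averages $\hat u_i$ of the functions $v_i$ over the list satisfy (7);*
- *the mean $\hat x$ and covariance $\hat\Sigma$ of the list satisfy*

$$|\hat x-\bar x|_\Sigma\le1/8,\qquad \Sigma/4\preceq\hat\Sigma\preceq4\Sigma. \tag{16}$$

*The number of copied blocks, the length of the list and the work in core are polynomial in $d$, $Q$ and $1/\beta$.*

*Proof:* During the sweep, compute $P$ and draw independent indices $i_1,\dots,i_{n_1}$ with probabilities $p_i/P$. To do this, let the visited block $i$ replace each stored block independently with probability $p_i/(p_1+\dots+p_i)$. The convex function

$$\tilde V(x)=g^Tx+p_0|x|^2+\frac P{n_1}\sum_{j=1}^{n_1}\frac{M_{i_j}(x)}{p_{i_j}}$$

can be evaluated in core, and it has polynomial oscillation on $\Omega$.

For fixed $x$, the difference $\tilde V(x)-V_p(x)$ is an average of $n_1$ independent centered variables. Each lies in an interval of length $PD^2$. For $n_1\ge P^2D^4$, Hoeffding's lemma bounds the mean square of $e^{V_p(x)-\tilde V(x)}-1$ by $P^2D^4/n_1$.

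Let $\tilde\nu$ have density proportional to $e^{-\tilde V}$ on $\Omega$. Its total variation distance from $\nu_p$ is at most $\int|e^{V_p-\tilde V}-1|\,d\nu_p$. The expected distance is therefore at most $PD^2/\sqrt{n_1}$.

Draw $n_2$ independent points from $\tilde\nu$, each with error at most $\beta/(4n_2)$, and take $n_1\ge(4n_2PD^2/\beta)^2$. The resulting list can be coupled with $n_2$ independent points from $\nu_p$ so that the two lists agree with probability at least $1-\beta/2$.

For independent points from $\nu_p$, Hoeffding's inequality shows that (7) fails with probability at most $2N\exp(-2n_2\xi^2\tau^2/D^4)$. Chebyshev's inequality and the bound on fourth moments show that (16) fails with probability $O(d^2/n_2)$. A polynomial $n_2$ makes the sum at most $\beta/2$. ‖

The $N$ coefficients need not be stored. We keep the lists of points from all previous steps of the stage. When block $i$ is visited, its successive estimates $\hat u_i$ and coefficients $p_i$ are recomputed from these lists by (8).

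## 6. DETERMINATION OF THE NEXT ELLIPSOID

**Lemma 6.** *Suppose that $p_0\le1/D^2$, that $u_i\le Q\tau$ for all $i\ge1$, and that (16) holds. Then*

$$E'=\Big\{(1-\delta)\big(\hat x+\tfrac1{16}\hat\Sigma^{1/2}z\big):|z|\le1\Big\}$$

*is $\Delta/2$-admissible.*

*Proof:* Write $V=V_p$ and $V_*=\min_\Omega V$. Then $V_*\le V(x^*)\le F^*+1$.

We recall the inequality $\mathbb EV\le V_*+d$ (cf. [18]). Put $Z(s)=\int_\Omega e^{-s(V-V_*)}$. Contraction toward a minimizer of $V$ gives $Z(s)\ge s^{-d}Z(1)$ for $s\ge1$. Differentiating at $s=1$ proves the inequality.

*The values on $E'$.* Let $h$ be any function with $0\le h\le2$ and $\mathbb Eh=1$, and put $x_h=\mathbb E[hx]$. Then

$$|x_h-\mathbb E[hy_i]|^2\le2u_i\le\delta^2/d .$$

By Lemma 3 and Jensen's inequality,

$$F((1-\delta)x_h)\le\mathbb E[hV]+1\le V_*+2d+1\le F^*+4d. \tag{17}$$

The points $x_h$ form a compact convex set. Given a vector $a$, let $h=2$ where $a^Tx$ exceeds its median, and $h=0$ elsewhere. The bound on one-dimensional densities gives

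$$a^T(x_h-\bar x)=\mathbb E\,|a^Tx-\operatorname{median}|\ge\tfrac14(a^T\Sigma a)^{1/2}.$$

Hence this convex set contains every $z$ with $|z-\bar x|_\Sigma\le1/4$. By (16) and (17), $F\le F^*+4d$ on $E'$. In the original units, this says that $E'\subset X$ and $f\le f^*+\Delta/2$ on $E'$.

*The position of $x^*$.* We claim that, for $z\in\Omega$,

$$V(z)\le V_*+12d\quad\Longrightarrow\quad|z-\bar x|_\Sigma\le48d. \tag{18}$$

Suppose the contrary. Then some $a$ with $a^T\Sigma a=1$ has $a^T(z-\bar x)>48d$. By Chebyshev's inequality, the set $\{x\in\Omega: a^T(x-\bar x)\ge-2\}$ has measure at least $3/4$.

Apply to this set the map $x\mapsto x+(z-x)/(6d)$. The map increases $V$ by at most 2, and it multiplies volume by at least $5/6$. The image therefore has measure at least $\frac34\cdot\frac56e^{-2}>\frac1{36}$. But $a^T(x-\bar x)>6$ on the image, which contradicts Chebyshev's inequality. This proves (18).

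By (17), $V_*\ge F^*-2d-1\ge-11d$. Hence (18) applies to $x^*$, and also to $0$, where $V=0$. It follows that

$$|x^*-(1-\delta)\hat x|_\Sigma\le|x^*-\hat x|_\Sigma+\delta|\hat x|_\Sigma\le98d .$$

In the norm defined by $E'$, this distance is at most $32\cdot98d/(1-\delta)\le D$. ‖

We can now state the main result.

**Theorem 1.** *Let $f_1,\dots,f_N$ be finite convex functions on $\mathbb R^d$, and let $X$ be a box with nonempty interior. Let $\Delta_0\ge\max_Xf-f^*$ be given, and let $0<\varepsilon\le\Delta_0/2$. There is a randomized method which makes*

$$O\big(\sqrt d\,\log^8(Nd)\,\log(\Delta_0/\varepsilon)\big)$$

*sweeps and, with probability at least $9/10$, returns $x\in X$ with $f(x)\le f^*+\varepsilon$. With real arithmetic and exact calls, each of the following is bounded by a fixed polynomial in $d$, $\log N$ and $\log(\Delta_0/\varepsilon)$:*

- *the number of blocks ever copied to core, and the other storage;*
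- *the number of calls and operations spent on a visited block;*
- *the number of calls and operations between two sweeps.*

*Proof:* Perform $J=\lceil\log_2(\Delta_0/\varepsilon)\rceil$ stages, and return the center of the last ellipsoid. Each stage uses one sweep for $g$ and $T+1$ applications of Lemma 5.

Take $\beta=1/(10J(T+1))$. As long as all previous applications have succeeded, Lemma 4 supplies the hypotheses of the next one. So all of them succeed with probability at least $9/10$. In that event, Lemma 6 shows that every stage halves $\Delta$.

The number of sweeps is $J(T+2)$. The other bounds follow from Section 5. ‖

## 7. APPLICATION TO BLOCK-ANGULAR LINEAR PROGRAMS

Consider the program

$$\min\ c_0^Tx+\sum_{i=1}^Nc_i^Tz_i\quad\text{subject to}\quad B_iz_i+C_ix=b_i,\quad i=1,\dots,N, \tag{19}$$

where $x\in\mathbb R^d$ and all variables lie in $[0,R]$, $R>0$. Let $n$ be the total number of rows and columns. Let $U\ge2$ bound $R$ and the absolute values of all the data.

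**Corollary.** *Suppose that (19) is feasible, and let $0<\varepsilon<1$. In*

$$O\big(\sqrt d\,\log^8(Nd)\,\log(nU/\varepsilon)\big)$$

*sweeps, the method finds with probability at least $9/10$ a point within the bounds whose cost is at most the optimum plus $\varepsilon$ and whose residual has norm at most $\varepsilon$.*

*Proof:* Put $\mu=(nU^2+1)/\varepsilon^2$ and

$$f_i(x)=\frac{c_0^Tx}N+\min_{0\le z\le R}\big\{c_i^Tz+\mu|B_iz+C_ix-b_i|^2\big\}.$$

These functions are finite and convex. A call is a convex quadratic program involving one block. We may take $\Delta_0=(nU/\varepsilon)^{O(1)}$, and $f^*$ does not exceed the optimum of (19).

Apply Theorem 1, and recover the vectors $z_i$ in one more sweep. The cost plus $\mu$ times the squared residual is then at most the optimum plus $\varepsilon$. The cost varies by at most $nU^2$ within the bounds, so the residual is at most $\varepsilon$. ‖

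No condition number appears in this bound, and the sizes of the blocks enter only through $\log n$.

## 8. A LOWER BOUND

We now consider arbitrary randomized methods which learn about the blocks only through calls. Their computation and their storage of numbers are unrestricted. The calls in a sweep may depend on all earlier answers, including those of the same sweep.

**Theorem 2.** *Let $m\ge2$ and $K,L\ge1$ be integers with*

$$d\ge1600m^2\ln\big(40m(L+1)\big),\qquad N\ge20m^2K .$$

*There is a distribution of problems (1) with $\max_Xf-f^*=O(Nd^{3/2})$, in which every block is the value function of a linear program with $O(d)$ rows and columns, and which has the following property. Suppose that a method makes fewer than $m$ sweeps and at most $L$ calls, and copies at most $K$ blocks to core. Then it returns a point with $f(x)\le f^*+1$ with probability at most $1/5$.*

*Proof:*

*The problems.* By [19], there is a matrix $\Gamma$ with $O(d)$ rows such that $|x|/2\le\|\Gamma x\|_1\le|x|$ for all $x$. Let $\Pi$ be the polytope whose support function is $\|\Gamma x\|_1$. It lies between the balls of radii $1/2$ and $1$.

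Choose uniformly random orthonormal vectors $a_1,\dots,a_m$. For $0\le t\le m$ put

$$\begin{aligned}\omega_t(x)&=\min_{z\in\mathbb R^t}\Big\{\Big\|\Gamma\Big(x-\sum_{j\le t}z_ja_j\Big)\Big\|_1+\frac{\|z\|_1}m\Big\}\\&=\max\{s^Tx:\ s\in\Pi,\ |s^Ta_j|\le1/m\ \text{ for } j\le t\}.\end{aligned} \tag{20}$$

The two expressions agree by linear programming duality. Let $x^\perp$ be the component of $x$ orthogonal to $a_1,\dots,a_t$. Taking $s$ of length $1/2$ in the direction of $x^\perp$ gives

$$\omega_t(x)\ge|x^\perp|/2. \tag{21}$$

Define

$$\ell_1(x)=4m(1-a_1^Tx),\qquad \ell_j(x)=4m(a_{j-1}-a_j)^Tx\quad(j=2,\dots,m).$$

Divide the store into $m$ consecutive groups of at least $\lfloor N/m\rfloor$ blocks. Number the groups in reverse, so that group $m$ is visited first. In each group $j$ choose an independent uniform position $i_j$, and set

$$f_{i_j}=\max\{1,\omega_m,\ell_j\},\qquad f_i=\max\{1,\omega_m\}\ \text{ for all other } i .$$

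Calls of the first kind return the subgradient of least norm. Let $X=[-m,m]^d$. The claims about the size of the blocks and the oscillation of $f$ are immediate. At $x=\sum_ja_j$ every block equals 1, so $f^*=N$.

*A simulated run.* Keep a counter $t$, initially 0. Raise it to $t+1$ just before sweep number $t+1$ enters group $t+1$. Answer each call as if $\omega_m$ were replaced by $\omega_t$ and the terms $\ell_j$ with $j>t$ were absent.

Until the counter exceeds $t$, this run depends only on $a_1,\dots,a_t$, on $i_1,\dots,i_t$ and on the random choices of the method. The counter never reaches $m$.

Each simulated call determines a point $y$ and a subgradient $h$ of the simulated block at $y$. For a call of the second kind, $y$ is the minimizer and $h=-\nabla q(y)$. The vector $h$ is a convex combination of subgradients of the active terms. Let $s$ be the maximizer in (20) that occurs in this combination, or any maximizer if $\omega_t$ is inactive. It is chosen from the simulated data alone. Treat the output as one more point $y$, with any maximizer $s$.

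Put $\alpha=1/(20m)$. We call the run *regular* if the following hold.

(i) Every pair $(y,s)$ arising at counter value $t$ satisfies $|a_j^Ty|\le\alpha|y^\perp|$ and $|a_j^Ts|\le\alpha$ for all $j>t$.

(ii) Block $i_{t+1}$ is never called while the counter equals $t$.

Given the past, each $a_j$ with $j>t$ is uniform on the unit sphere of a space of dimension at least $d/2$. By the usual bound for spherical caps, (i) fails with probability at most

$$4m(L+1)e^{-d\alpha^2/4}\le1/10 .$$

Because the groups are in reverse order, no sweep visits group $t+1$ while the counter equals $t$. So (ii) can fail only if block $i_{t+1}$ has already been copied to core. The blocks copied by then are independent of $i_{t+1}$. Hence (ii) fails with probability at most $mK/\lfloor N/m\rfloor\le1/10$.

*A regular run is a true run.* By (i), the vector $s$ is feasible in (20) for $t=m$. Since $\omega_m\le\omega_t$, we get $\omega_m(y)=\omega_t(y)$, and $s$ is a subgradient of $\omega_m$ at $y$. For $j\ge t+2$, (i) and (21) give

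$$\ell_j(y)\le8m\alpha|y^\perp|\le\tfrac45\omega_m(y)<\max\{1,\omega_m(y)\}.$$

The case $j=t+1$ is excluded by (ii).

Thus the true block has the simulated value at $y$, and it has $h$ as a subgradient there. This validates calls of the second kind. Near $y$ the true block does not exceed the simulated one, so its subdifferential at $y$ is contained in the simulated subdifferential. Hence a simulated subgradient of least norm is also the true one.

*The output of a regular run.* Suppose that the output $y$ has $f(y)\le N+1$. Then every block is at most 2 at $y$. Summing the inequalities $\ell_j(y)\le2$ gives $a_m^Ty\ge1/2$. On the other hand, (i) and (21) give

$$|a_m^Ty|\le2\alpha\,\omega_m(y)\le4\alpha<1/2,$$

a contradiction. ‖

To compare the two theorems, take $N=d^c$ with a sufficiently large constant $c$, and take $\varepsilon=1$. Then $\log(\Delta_0/\varepsilon)=O(\log d)$. The method of Theorem 1 makes polynomially many calls. The number of blocks it copies is bounded by a polynomial in $d$ and $\log N$ whose degree does not depend on $c$.

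For large $d$, Theorem 2 shows that every method with these resources needs $\Omega(\sqrt{d/\log d})$ sweeps. Theorem 1 uses $O(\sqrt d\log^9d)$.

## 9. CONCLUSION

For black-box decomposition with polynomially many calls and a core much smaller than the store, the worst-case number of sweeps at inverse-polynomial accuracy is $\sqrt d$, up to logarithmic factors. It is attained by a quadratic penalty function with a separate coefficient for each block. No barrier for the blocks is required.

Three limitations remain. The polynomials in Theorem 1 are large, and we claim no gain in total arithmetic. Theorem 2 does not show that the factor $\log(\Delta_0/\varepsilon)$ is necessary. It also does not apply to methods which inspect the matrices of the blocks directly, and we do not know whether such methods can use fewer sweeps.

## REFERENCES

[1] Chebotarev, S., *On the Use of Matrix Factorization Techniques in Penalty Function Methods for Structured Linear Programs*, RM-77-21, International Institute for Applied Systems Analysis, Laxenburg, 1977.

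[2] Benders, J.F., Partitioning Procedures for Solving Mixed-Variables Programming Problems, *Numerische Mathematik*, 4 (1962), 238–252.

[3] Vaidya, P.M., A New Algorithm for Minimizing Convex Functions over Convex Sets, *Mathematical Programming*, 73 (1996), 291–341.

[4] Clarkson, K.L., Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small, *Journal of the ACM*, 42 (1995), 488–499.

[5] Assadi, S., N. Karpov and Q. Zhang, Distributed and Streaming Linear Programming in Low Dimensions, *Proceedings of PODS*, 2019.

[6] Renegar, J., A Polynomial-Time Algorithm, Based on Newton's Method, for Linear Programming, *Mathematical Programming*, 40 (1988), 59–93.

[7] Zhao, G., A Log-Barrier Method with Benders Decomposition for Solving Two-Stage Stochastic Linear Programs, *Mathematical Programming*, 90 (2001), 507–536.

[8] Lee, Y.T. and A. Sidford, *Solving Linear Programs with Õ(√rank) Linear System Solves*, arXiv:1910.08033, 2019.

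[9] Liu, S.C., Z. Song, H. Zhang, L. Zhang and T. Zhou, Space-Efficient Interior Point Method, with Applications to Linear Programming and Maximum Weight Bipartite Matching, *Proceedings of ICALP*, 2023.

[10] Song, Z. and R. Zhang, *A Matrix Lee–Sidford Barrier and Faster Semidefinite Programming*, arXiv:2611.30757, 2026.

[11] Rockafellar, R.T. and R.J-B. Wets, Scenarios and Policy Aggregation in Optimization under Uncertainty, *Mathematics of Operations Research*, 16 (1991), 119–147.

[12] Awerbuch, B. and R. Khandekar, Stateless Distributed Gradient Descent for Positive Linear Programs, *SIAM Journal on Computing*, 38 (2009), 2468–2486.

[13] Kalai, A.T. and S. Vempala, Simulated Annealing for Convex Optimization, *Mathematics of Operations Research*, 31 (2006), 253–266.

[14] Nemirovski, A., On Parallel Complexity of Nonsmooth Convex Optimization, *Journal of Complexity*, 10 (1994), 451–463.

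[15] Bubeck, S., Q. Jiang, Y.T. Lee, Y. Li and A. Sidford, Complexity of Highly Parallel Non-Smooth Convex Optimization, *Proceedings of NeurIPS*, 2019.

[16] Prékopa, A., On Logarithmic Concave Measures and Functions, *Acta Scientiarum Mathematicarum (Szeged)*, 34 (1973), 335–343.

[17] Lovász, L. and S. Vempala, The Geometry of Logconcave Functions and Sampling Algorithms, *Random Structures and Algorithms*, 30 (2007), 307–358.

[18] Fradelizi, M., Sections of Convex Bodies through Their Centroid, *Archiv der Mathematik*, 69 (1997), 515–522.

[19] Figiel, T., J. Lindenstrauss and V.D. Milman, The Dimension of Almost Spherical Sections of Convex Bodies, *Acta Mathematica*, 139 (1977), 53–94.
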